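Claude

*Autonomous unpublished manuscript*

MSC 90C33, 47H05, 49J40

# ON THE IMPLICIT COMPLEMENTARITY PROBLEM FOR PIECEWISE MONOTONE MAPPINGS IN HILBERT SPACES

We extend Isac's existence theorem for the implicit complementarity problem to pairs of continuous mappings $f,g$ in which $f$ need not be a function of $g$. If $g$ is a proper open mapping of a complete metric space onto the cone, it suffices that $f$ be strongly monotone with respect to $g$, with a common constant, on each of countably many sets covering the domain. Openness can be relaxed to a continuity condition that also follows from Isac's assumptions. We obtain an error bound and, under a coercivity condition, existence for pieces that are merely monotone.

## 1.

Let $H$ be a real Hilbert space, $K\subset H$ a closed convex cone and $K^*$ its dual cone. Let $D$ be a nonempty complete metric space. For $f:D\to H$ and $g:D\to K$, we study the problem

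$$\text{(I.C.P.)}\quad\left\|\begin{array}{l}\text{find } x_0\in D \text{ such that}\\ f(x_0)\in K^* \text{ and } \langle g(x_0),f(x_0)\rangle=0.\end{array}\right.$$

If $g$ is continuous with values in $H$, one first replaces $D$ by $g^{-1}(K)$.

Isac [11, Theorem 1] solved this problem when $D=K$, the mapping $g$ is continuous, proper and onto $K$, and $f$ is $k$-Lipschitz and $c$-strongly monotone with respect to $g$, with $k^2<2c$. Further existence theorems can be found in [1], [7], [12], [20].

Put $T(u)=f(g^{-1}(u))$. Isac's Lipschitz condition makes $T$ single-valued, so the problem becomes explicit in the unknown $u=g(x)$. The theorems of Browder [6] and Hartman and Stampacchia [9] then show that the restriction $k^2<2c$ is unnecessary. Weaker forms of monotonicity are treated in [2], [4], [5], [21] for operators with single or convex values. Contractible values are allowed in finite dimensions in [22].

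When $g$ has several sheets, the values of $T$ are in general disconnected, and these theorems on $T$ do not apply. Even the usual first step of a Galerkin argument is unavailable, since a continuous finite-valued self-mapping of a disc need not have a fixed point [19].

Our Theorem 1 treats this situation. Monotonicity is required only piecewise, and no inequality is imposed between points of different pieces. For continuous $f$ and continuous proper $g$, the Lipschitz condition is replaced by lower semicontinuity of $T$, which is automatic when $g$ is open. Theorem 2 shows that, among continuous proper mappings with totally disconnected fibres, the open ones are exactly those for which existence and our error bound hold for all continuous piecewise strongly monotone $f$.

The closest earlier work we know concerns local monotonicity. The papers [13], [14] give conditions under which it implies global monotonicity, and [15, Theorem 3.3] is a local form of Minty's theorem for a graph that is monotone in a whole neighbourhood of a point. Our graphs need not be monotone globally, nor in any neighbourhood of a branch point. For monotone pairs, range conditions of the kind proved in Lemma 1 appear as hypotheses in [17].

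The new case is that of non-injective $g$. For injective $g$, Lemma 2 reduces our assumptions to the classical ones. We do not recover the hemicontinuous or pseudomonotone versions of the single-valued theory.

## 2.

We give $H\times H$ the maximum norm. For $G\subset H\times H$, write $G(y)=\{s:(y,s)\in G\}$. A subset of $H\times H$ is *nonexpansive* if any two of its points $(y,s)$, $(y',s')$ satisfy $\|s-s'\|\le\|y-y'\|$.

Kirszbraun's theorem [16] states that a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. We use it to prove the following result, which takes the place of the coincidence theorem of [11].

**THEOREM.** [*Continuation*] *Let $G\subset H\times H$ be nonempty and closed. Assume that*

*1) every nonempty closed subset of $G$ has a nonempty relatively open subset which is nonexpansive.*

*Then the following are equivalent:*

*2) for each $p\in G$ and $\varepsilon>0$ there is $\delta>0$ such that, whenever $z\notin G$ and $\|z-p\|<\delta$, there is $p'\in G$ with $\|p'-p\|<\varepsilon$ for which $\{z,p'\}$ is not nonexpansive;*

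*3) for each $(y,s)\in G$ and $y'\in H$,*
$$G(y')\neq\emptyset\quad\text{and}\quad \operatorname{dist}(s,G(y'))\le\|y-y'\|.\tag{1}$$

**Proof.** Assume 3). Given $p=(y,s)$, take $\delta=\varepsilon$. For $z=(y_1,s_1)$ as in 2), there is $s'\in G(y_1)$ with $\|s'-s\|<\varepsilon$. Since $s'\ne s_1$, the point $p'=(y_1,s')$ has the required property.

Assume now 2). Call $(y,s)\in G$ *regular* if (1) holds for all $y'$ in some neighbourhood of $y$, and *singular* otherwise.

*Step 1. Let $(y_0,s_0)\in G$, $y_1\in H$ and $\theta>1$. There is $(y,s)\in G$ with*
$$y\in[y_0,y_1],\qquad \|s-s_0\|\le\theta\|y-y_0\|,$$
*such that either $y=y_1$ or $(y,s)$ is singular.*

We use an ordering argument familiar from Ekeland's principle and from metric regularity [8], [10]. For points of $G$ lying over $[y_0,y_1]$, write $(y,s)\preceq(y',s')$ if $y'\in[y,y_1]$ and $\|s'-s\|\le\theta\|y'-y\|$. This is a partial order, because lengths add along the segment. Each nonempty chain is a Cauchy net, whose limit lies in $G$ and is an upper bound.

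Zorn's lemma gives a maximal element $(y,s)\succeq(y_0,s_0)$. If it were regular and $y\ne y_1$, then (1), applied to a nearby $y'\in(y,y_1]$, would give a larger element.

Step 1 proves 3) if there are no singular points. Suppose therefore that singular points exist, and let $B$ be the closure of the set of all of them. By 1), there are a singular point $p=(y_0,s_0)$ and $R>0$ such that the closed set
$$B_0=\{b\in B:\|b-p\|\le R\}$$
is nonexpansive.

*Step 2. Let $b=(y_b,s_b)\in B_0$, $\|b-p\|<R$ and $\eta>0$. For every $y_1$ sufficiently close to $y_b$, there is $s\in G(y_1)$ with $\|s-s_b\|<\eta$.*

Choose $\varepsilon>0$ with $5\varepsilon<\min\{\eta,R-\|b-p\|\}$, and take $\delta\le\varepsilon$ from 2) at the point $b$. Let $\|y_1-y_b\|<\delta$. By Kirszbraun's theorem there is $z=(y_1,s_1)$ such that $B_0\cup\{z\}$ is nonexpansive. In particular, $\|z-b\|<\delta$. If $z\in G$, we are done.

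Otherwise, 2) gives $p'=(y',s')\in G$ and $\theta\in(1,2)$ such that $\|p'-b\|<\varepsilon$ and
$$\|s'-s_1\|>\theta\|y'-y_1\|.\tag{2}$$
Apply Step 1 from $p'$ towards $y_1$. Since $\|y'-y_1\|<2\varepsilon$, the resulting point $(y,s)$ is within $5\varepsilon$ of $b$. If it were singular, it would belong to $B_0$, and we would have
$$\|s'-s_1\|\le\|s'-s\|+\|s-s_1\|\le\theta\|y'-y\|+\|y-y_1\|\le\theta\|y'-y_1\|,$$
contrary to (2). Hence $y=y_1$, as required.

*Step 3. The point $p$ is regular.*

Let $\|y_1-y_0\|<R/4$. Since $B_0$ is closed and nonexpansive, its projection on the first factor is closed. We can therefore choose $(y_b,s_b)\in B_0$ with $y_b\in[y_0,y_1]$ as close as possible to $y_1$. We have $\|s_b-s_0\|\le\|y_b-y_0\|$. If $y_b=y_1$, this is the desired estimate.

Otherwise, fix $\eta\in(0,R/4)$ and $\theta\in(1,2)$. Step 2 gives $(y',s')\in G$ with $y'\in(y_b,y_1]$ and $\|s'-s_b\|<\eta$. Step 1 then gives $(y,s)\in G$ with $y\in[y',y_1]$ and
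$$\|s-s_0\|\le\theta\|y-y'\|+\eta+\|y_b-y_0\|\le\theta\|y_1-y_0\|+\eta<R.$$
By the choice of $y_b$, this point is not in $B_0$. It is within $R$ of $p$, so it is not singular, and hence $y=y_1$. Letting $\eta\to0$ and $\theta\to1$, we get $\operatorname{dist}(s_0,G(y_1))\le\|y_1-y_0\|$.

Thus $p$ is regular, a contradiction. □

We return to problem (I.C.P.). The mapping $g$ is *proper* if compact subsets of $K$ have compact inverse images. Openness of $g$ is understood relative to $K$.

**DEFINITIONS.** 1) For $c\ge0$, the mapping $f$ is *$c$-monotone with respect to $g$ on $E\subset D$* if
$$\langle f(x)-f(x'),g(x)-g(x')\rangle\ge c\|g(x)-g(x')\|^2\tag{3}$$
for all $x,x'\in E$.

2) It is *piecewise $c$-monotone with respect to $g$* if every nonempty closed subset of $D$ has a nonempty relatively open subset on which $f$ is $c$-monotone with respect to $g$.

3) It is *inner continuous with respect to $g$* if, for each $x\in D$ and $\varepsilon>0$, every $u\in K$ sufficiently close to $g(x)$ can be written as $u=g(x')$ with $\|f(x')-f(x)\|<\varepsilon$. In other words, $T$ is lower semicontinuous on $K$.

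**REMARK.** Let $f$ and $g$ be continuous. Definition 2) is satisfied in each of the following cases:

(i) $D$ is a countable union of sets on each of which $f$ is $c$-monotone with respect to $g$;

(ii) for each fixed $x$, inequality (3) holds for all $x'$ sufficiently close to $x$.

In case (i), apply Baire's theorem to the traces of the closures of the pieces on the given closed set. In case (ii), use instead the closed sets
$$D_m=\{x:\ (3)\text{ holds whenever } d(x,x')<1/m\},$$
and pass to a relatively open set of diameter less than $1/m$.

Definition 3) is satisfied if $g$ is open. It is also satisfied if $g(D)=K$ and $f$ is Lipschitz with respect to $g$. Hence Theorem 1 below contains [11, Theorem 1].

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$, and put
$$N_C(u)=\{n:\langle n,a-u\rangle\le0\ \text{ for all } a\in C\},\qquad u\in C.$$
The graph of $N_C$ is closed and monotone, and $n\in N_C(u)$ if and only if $u=P_C(u+n)$. The solution set $S$ of (I.C.P.) consists of the points $x$ with $-f(x)\in N_K(g(x))$. These are the zeros of the residual
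$$r(x)=\operatorname{dist}\bigl(-f(x),N_K(g(x))\bigr).$$

**THEOREM 1.** *Let $f:D\to H$ and $g:D\to K$ be continuous, let $c\ge0$, and assume that*

*1) $f$ is inner continuous with respect to $g$,*

*2) $f$ is piecewise $c$-monotone with respect to $g$,*

*3) $g$ is proper.*

*(a) If $c>0$, then $S$ is nonempty and compact, and*
$$\operatorname{dist}(g(x),g(S))\le r(x)/c\qquad\text{for all } x\in D.\tag{4}$$
*If in addition $g$ is injective, then $S$ is a single point.*

*(b) If $c=0$, then $S$ is nonempty if and only if there is a sequence $\{x_k\}$ such that $\{g(x_k)\}$ is bounded and $r(x_k)\to0$.*

Under these assumptions $g(D)$ is open and closed in $K$. Hence $g(D)=K$, and each $T(u)$ is nonempty and compact. The assumptions also hold for $\lambda f+\mu g+q$, with constant $\lambda c+\mu$, whenever $\lambda>0$, $q\in H$ and $\lambda c+\mu\ge0$.

The proof rests on two lemmas. For a nonempty closed convex set $C\subset K$, put
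$$A_C=\{(u,v+n):u\in C,\ v\in T(u),\ n\in N_C(u)\}.$$

**LEMMA 1.** *Under the assumptions of Theorem 1, let $(u,w)\in A_C$, $y\in H$ and $\varepsilon>0$. There is $(u',w')\in A_C$ such that*
$$u'+w'=y,\qquad\langle u'-u,w'-w\rangle\ge-\varepsilon.$$

**Proof.** We use Minty's change of variables $L(u,w)=(u+w,u-w)$ [18]. Since
$$\|u+w\|^2-\|u-w\|^2=4\langle u,w\rangle,$$
a set is monotone exactly when its image under the linear homeomorphism $L$ is nonexpansive. By the same identity, the lemma follows from (1) for $G=L(A_C)$. It suffices, then, to show that $A_C$ is closed and satisfies conditions 1) and 2) of the continuation theorem with "monotone" in place of "nonexpansive".

*Closedness and condition 1).* The set
$$X=\{(x,w)\in D\times H:g(x)\in C,\ w-f(x)\in N_C(g(x))\}$$
is closed. The mapping $\Phi(x,w)=(g(x),w)$ from $X$ into $H\times H$ is continuous and proper, so it is closed and has compact fibres. In particular, $A_C=\Phi(X)$ is closed.

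Let $B\subset A_C$ be nonempty and closed. By compactness of the fibres and Zorn's lemma, there is a minimal closed set $F\subset X$ with $\Phi(F)=B$. Let $E$ be the closure of the projection of $F$ in $D$. There is an open set $O$ meeting $E$ such that (3) holds on $O\cap E$.

The set $F_0=F\cap(O\times H)$ is nonempty and open in $F$, and $\Phi(F_0)$ is monotone because $N_C$ is monotone. By minimality, $B\setminus\Phi(F\setminus F_0)$ is nonempty. It is open in $B$ and contained in $\Phi(F_0)$, which proves 1).

*Condition 2).* Let $p=(u_0,v_0+n_0)$, where $v_0\in T(u_0)$ and $n_0\in N_C(u_0)$. Given $\varepsilon>0$, put $\rho=\varepsilon/4$. By inner continuity we can choose $\sigma\in(0,\rho)$, and then $\delta\in(0,\sigma/4)$, so that for $u\in C$,
$$\|u-u_0\|<\sigma\ \Rightarrow\ \operatorname{dist}(v_0,T(u))<\rho/2,\tag{5}$$
$$\|u-u_0\|<\delta\ \Rightarrow\ \operatorname{dist}(v_0,T(u))<\sigma/4.$$

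Let $z=(\bar u,\bar w)\notin A_C$ satisfy $\|z-p\|<\delta$. If $\bar u\in C$, choose $\bar v\in T(\bar u)$ with $\|\bar v-v_0\|<\sigma/4$. Otherwise put $\bar v=v_0$. In both cases $a=\bar w-\bar v$ satisfies $\|a-n_0\|<\sigma/2$. For $0<\lambda\le1$, define
$$u_\lambda=P_C(\bar u+\lambda a),\qquad e_\lambda=(\bar u-u_\lambda)/\lambda.$$
Then $a+e_\lambda\in N_C(u_\lambda)$. Since $u_0=P_C(u_0+\lambda n_0)$, we have $\|u_\lambda-u_0\|<3\sigma/4$. In particular, $\|e_1\|<\rho$.

We claim that there are $\lambda\in(0,1]$ and $v\in T(u_\lambda)$ with
$$\|v-\bar v\|<\|e_\lambda\|\le\rho.\tag{6}$$
If $\|e_\lambda\|=\rho$ for some $\lambda$, this follows from (5).

If not, continuity in $\lambda$ gives $\|e_\lambda\|<\rho$ for all $\lambda$. Then $u_\lambda\to\bar u$ as $\lambda\to0$, so $\bar u\in C$ and $\bar v\in T(\bar u)$. Moreover, $\inf_\lambda\|e_\lambda\|>0$. Indeed, otherwise the closedness of the graph of $N_C$ would give $a\in N_C(\bar u)$, and hence $z\in A_C$. Inner continuity gives $\operatorname{dist}(\bar v,T(u_\lambda))\to0$, and (6) follows for small $\lambda$.

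Now $p'=(u_\lambda,v+a+e_\lambda)$ belongs to $A_C$, and
$$p'-z=(-\lambda e_\lambda,\ e_\lambda+v-\bar v).$$
By (6), the two components have negative inner product, and $\|p'-p\|<2\rho+\delta<\varepsilon$. This proves 2). □

The next lemma says that $-T$ is relaxed one-sided Lipschitz, in the terminology used in [21].

**LEMMA 2.** *Under the assumptions of Theorem 1, for each $x\in D$ and $u\in K$ there is $v\in T(u)$ such that*
$$\langle v-f(x),u-g(x)\rangle\ge c\|u-g(x)\|^2.$$

**Proof.** Replacing $f$ by $f-cg$, we may take $c=0$. We may also assume that $e=u-g(x)\ne0$. Put $C=[g(x),u]$ and $y=g(x)+\tau e$, where $0<\tau<1$.

For $\lambda>0$, apply Lemma 1 to $\lambda f$ at the point $(g(x),\lambda f(x))$, with $\varepsilon=\lambda^2$. We obtain $x_\lambda\in g^{-1}(C)$ and $n_\lambda\in N_C(g(x_\lambda))$ such that
$$g(x_\lambda)+\lambda f(x_\lambda)+n_\lambda=y,$$
$$\langle g(x_\lambda)-g(x),\ \lambda f(x_\lambda)+n_\lambda-\lambda f(x)\rangle\ge-\lambda^2.$$

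The mapping $f$ is bounded on the compact set $g^{-1}(C)$. Hence $g(x_\lambda)=P_C(y-\lambda f(x_\lambda))\to y$ as $\lambda\to0$. For small $\lambda$, the point $g(x_\lambda)$ is not an endpoint of $C$, so $n_\lambda\perp e$ and
$$\langle g(x_\lambda)-g(x),f(x_\lambda)-f(x)\rangle\ge-\lambda.$$
A cluster point $x^\tau$ of $x_\lambda$, as $\lambda\to0$, satisfies $g(x^\tau)=y$ and $\langle e,f(x^\tau)-f(x)\rangle\ge0$. Take a cluster point $x'$ of $x^\tau$ as $\tau\to1$, and put $v=f(x')$. □

**Proof of Theorem 1.** (a) Let $x\in D$, $u=g(x)$ and $w\in f(x)+N_K(u)$. Apply Lemma 1 to $f/c-g$, with $C=K$ and $y=0$, at the point $(u,w/c-u)$. For each $\varepsilon>0$ we obtain $x'\in S$ such that $u'=g(x')$ satisfies
$$\|u'-u\|^2\le\langle u-u',w\rangle/c+\varepsilon.$$
Thus $S\ne\emptyset$. Letting $\varepsilon\to0$ and taking the infimum over $w$, we get (4).

The set $S$ is closed. Let $x_k\in S$ and $u_k=g(x_k)$. For each $u\in K$ we have $\langle f(x_k),u-u_k\rangle\ge0$, so Lemma 2 gives
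$$c\|u-u_k\|^2\le\max_{v\in T(u)}\langle v,u-u_k\rangle.\tag{7}$$
With $u=0$, this shows that $\{u_k\}$ is bounded. Pass to a subsequence converging weakly to some $u\in K$. Since $T(u)$ is compact, the right side of (7) tends to zero, and $u_k\to u$ in norm. By properness, $\{x_k\}$ has a convergent subsequence. Hence $S$ is compact.

If $g$ is injective, Lemma 2 gives (3) on all of $D$. For two solutions the left side of (3) is nonpositive, so they coincide.

(b) Necessity is clear. Conversely, the hypothesis gives $(u_k,w_k)\in A_K$ with $\{u_k\}$ bounded and $w_k\to0$. We may suppose that $u_k$ converges weakly to $u$. By Lemma 1 with $y=u$, there are points $x_k'$ such that $a_k=g(x_k')$ satisfies
$$u-a_k\in f(x_k')+N_K(a_k),\qquad\langle a_k-u_k,\ u-a_k-w_k\rangle\ge-1/k.\tag{8}$$

Each $x_k'$ solves the problem associated with $f+g-u$ and $g$, whose solution set is compact by (a). We may therefore suppose that $x_k'\to x'$. The inequality in (8) yields $-\|g(x')-u\|^2\ge0$, so $g(x')=u$. The inclusion in (8) then gives $x'\in S$. □

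**COROLLARY 1.** *Let $f$ be continuous and let $g$ be continuous, proper and open. Suppose that $c>0$ and that $f$ is $c$-monotone with respect to $g$ on each member of a countable cover of $D$. Then, for every $q\in H$, the problem associated with $f+q$ and $g$ has a nonempty compact solution set $S_q$. The Hausdorff distance between $g(S_q)$ and $g(S_{q'})$ is at most $\|q-q'\|/c$.*

**Proof.** By the remark, Theorem 1 applies to $f+q$. A point of $S_q$ has residual at most $\|q-q'\|$ for $f+q'$, so the estimate follows from (4). □

For $c=0$ we can use a coercivity condition of the type studied in [3].

**COROLLARY 2.** *Let the assumptions of Theorem 1 hold with $c=0$. Suppose there is $R>0$ such that, whenever $\|g(x)\|>R$, some $u\in K$ satisfies*
$$\|u\|<\|g(x)\|,\qquad\langle f(x),g(x)-u\rangle\ge0.$$
*Then (I.C.P.) has a solution.*

**Proof.** By Theorem 1(a), the problem associated with $f+g/k$ has a solution $x_k$ for $k=1,2,\dots$. If $\|g(x_k)\|>R$, the corresponding $u$ would satisfy
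$$0\le\langle f(x_k),g(x_k)-u\rangle\le\tfrac1k\langle g(x_k),u-g(x_k)\rangle<0.$$
Hence $\|g(x_k)\|\le R$ and $r(x_k)\le R/k$. Apply Theorem 1(b). □

We now show that the error bound forces openness.

**THEOREM 2.** *Let $g:D\to K$ be continuous and proper, with totally disconnected fibres. The following are equivalent:*

*1) $g$ is open;*

*2) for every $c>0$ and every continuous $f$ which is piecewise $c$-monotone with respect to $g$, problem (I.C.P.) is solvable and (4) holds.*

**Proof.** Theorem 1 shows that 1) implies 2).

Suppose that $g$ is not open. There are an open set $V$, a point $x\in V$ and points $u_k\in K\setminus g(V)$ converging to $u=g(x)$. In particular, $K$ contains a unit vector $e$.

The fibre $g^{-1}(u)$ is compact and totally disconnected, so it is covered by disjoint open sets $V_1,V_2$ with $x\in V_1\subset V$. By properness, there is $R>0$ such that $\|g(x')-u\|\le R$ implies $x'\in V_1\cup V_2$. Put
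$$h(a)=\tfrac12\max\{R-\|a-u\|,0\}\,e.$$
Define $f=g+h\circ g$ on $V_1$ and $f=g$ elsewhere. This mapping is continuous, and it is $\frac12$-monotone with respect to $g$ on $V_1$ and on $D\setminus V_1$. The same is true of $f_k=f-u_k-h(u_k)$.

A solution $x'\in V_1$ of the problem for $f_k$ would satisfy
$$\tfrac12\|g(x')-u_k\|^2\le\langle f_k(x'),g(x')-u_k\rangle\le0,$$
contrary to $u_k\notin g(V)$. A solution $x'\notin V_1$ satisfies $g(x')=P_K(u_k+h(u_k))=u_k+h(u_k)$, and this tends to $u+Re/2\ne g(x)$. The residual of $x$, however, is at most $\|f_k(x)\|$, which tends to zero. Hence 2) fails for $f_k$ when $k$ is large. □

We finish with three examples. The first shows what Theorem 1 adds to the single-valued theory.

**EXAMPLE 1.** Let $K_1$ be a closed convex cone in a Hilbert space $H_1$. Regard $\mathbb C$ as a real Hilbert space, and put $H=\mathbb C\times H_1$ and $D=K=\mathbb C\times K_1$. For any continuous monotone mapping $M:K\to H$, define
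$$g(z,\xi)=(z^2,\xi),\qquad f(z,\xi)=g(z,\xi)+M(g(z,\xi))+\bigl(\tfrac12z|z|,0\bigr).$$

The mapping $g$ is proper and open. If $z,z'$ lie in the same closed quadrant, then
$$\bigl|\,z|z|-z'|z'|\,\bigr|\le|z^2-z'^2|,$$
since the two pairs have the same moduli and the angle on the left is half that on the right. Thus Corollary 1 applies with four pieces and $c=\frac12$.

Here $T(u)$ consists of exactly two points whenever the first coordinate of $u$ is nonzero. It has no continuous selection, since a selection would give a continuous square root on the unit circle. Comparing $(t,0)$ with $(-t',0)$, where $t>0$ and $t'$ is slightly greater than $t$, shows that (3) fails in every neighbourhood of the origin, even with $c=0$. For $M\equiv(-1,0)$, both $(\sqrt{2/3},0)$ and $(-\sqrt2,0)$ are solutions, and their images under $g$ differ.

**EXAMPLE 2.** Inner continuity cannot be omitted, even when (3) holds on all of $D$. Let $D=K=H=\mathbb C$ and
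$$g(z)=(|z|^2-\pi^2)^2e^{i\operatorname{Re}z},\qquad f(z)=g(z)+e^{i\operatorname{Re}z}.$$
Then $g$ is continuous, proper and onto. For $\rho,\rho'\ge0$,
$$\langle e^{i\alpha}-e^{i\beta},\rho e^{i\alpha}-\rho'e^{i\beta}\rangle=(\rho+\rho')(1-\cos(\alpha-\beta))\ge0,$$
so (3) holds with $c=1$. But $K^*=\{0\}$ and $|f|=1+|g|$, so there is no solution. In particular, the Lipschitz condition of [11] cannot simply be replaced by continuity of $f$.

**EXAMPLE 3.** Piecewise monotonicity cannot be replaced by local monotonicity on a dense open set. Let $D=K=[0,\infty)$ and $g(x)=x$. Let $\psi$ be the Cantor function, extended by $\psi(x+1)=\psi(x)+1$. The continuous function $f(x)=x-2-\psi(x)$ is locally affine with slope $1$ on an open set of full measure. It is negative everywhere, so (I.C.P.) has no solution.
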